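# Fixing $n/(\log n)^{1-o(1)}$ of $n$ Independent Binary Features Reverses Nearly Half of One Class of Any Balanced Rule Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

A *prescription* fixes some features at specific values, the same for every observation. We ask how large a prescription must be in order to reverse the classification of a substantial part of a population. For every two-class classifier on $n$ independent binary features, and hence for weighted rule ensembles with any number of rules of any length, we show that one prescription of size $n/(\log n)^{1-o(1)}$ reverses half of one of the two classes, up to a set of probability $1/\ln n$. With $M$ such prescriptions, the unreversed fraction drops to $2^{-M}$, up to the same error. The exponent $1$ and the fraction $2^{-M}$ are best possible, and the class cannot be specified in advance. In the language of collective coin flipping, every Boolean function has an influential coalition of sublinear size that needs only a bounded number of strategies. The proof constructs noise that does not depend on the observation and conceals a given function of it.

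## 1 Introduction

Let $\mathbf{x}=(x_1,\dots,x_n)\in\{-1,+1\}^n$ be an observation with $n$ binary features. A *decision rule* $\tau$ is a conjunction of tests $x_i=v_i$. We put $\tau(\mathbf{x})=1$ if $\mathbf{x}$ passes all of them, and $\tau(\mathbf{x})=0$ otherwise. A *weighted rule ensemble* gives each of its rules a class $\operatorname{sign}(\tau)\in\{-1,+1\}$ and a weight $w(\tau)\ge0$, and classifies by

$$F(\mathbf{x})=\operatorname{sign}\Delta(\mathbf{x}),\qquad \Delta(\mathbf{x})=\sum_\tau w(\tau)\operatorname{sign}(\tau)\,\tau(\mathbf{x}).$$

We shall assume that ties have been broken, so that $\Delta$ never vanishes. Neither the number of rules nor their length is restricted. Thus, every function $F:\{-1,+1\}^n\to\{-1,+1\}$ is an ensemble.

A *prescription* $\rho$ is a set of features together with a value for each of them, and its *size* is the number of these features. We write $\mathbf{x}^\rho$ for the result of overwriting $\mathbf{x}$ with the prescribed values, and say that $\rho$ *reverses* $\mathbf{x}$ if $F(\mathbf{x}^\rho)\ne F(\mathbf{x})$. A population will be modeled by a product distribution $\mu$, i.e., by independent features with arbitrary biases. An ensemble is *balanced* if each class has probability $1/2$.

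Bonates and Morais Neto (2014) studied the reversal of a single observation. They closed by asking for a smallest prescription that reverses a whole set of observations. We shall be concerned with the existence question behind that problem: do small prescriptions that serve a large part of the population always exist? Our main result is the following.

**Theorem 1.1** *There are absolute constants $C$ and $n_0$ for which the following holds. Let $n\ge n_0$ and*

$$k(n)=\frac{n}{\ln n}\,e^{C\sqrt{\ln\ln n}}=\frac{n}{(\ln n)^{1-o(1)}}.\tag{1}$$

*For every product distribution $\mu$ and every ensemble $F$, there is a class $b$ such that, for every set $\mathcal A$ of observations and every $M\ge1$, some prescriptions $\rho_1,\dots,\rho_M$ of size at most $k(n)$ satisfy*

$$\mu\{\mathbf{x}\in\mathcal A:\ F(\mathbf{x}^{\rho_1})=\dots=F(\mathbf{x}^{\rho_M})=b\}\le 2^{-M}\mu(\mathcal A)+\frac1{\ln n}.$$

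Take $F$ balanced and let $\mathcal A$ be the class $b$. Then one prescription reverses a fraction $1/2-o(1)$ of that class. For large $n$, a list of seven prescriptions contains a reversal for 99% of its members. The next result shows that little can be improved.

**Theorem 1.2** *Let $\mu$ be the uniform distribution.*

*(i) For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, some balanced ensemble admits no prescription of size at most $c\,n\ln\ln n/\ln n$ that reverses a set of probability greater than $\varepsilon$.*

*(ii) For every $M$ and all large $n$, there is an ensemble whose classes have probability within $1/n$ of $1/2$, and for which any $M$ prescriptions of size at most $n/3$ leave unreversed, in each class, a set of probability at least $2^{-M-1}-1/n$.*

Section 2 discusses the problem and derives Theorem 1.1 from a statement on random prescriptions, and Section 3 reviews related work. Sections 4 and 5 develop a tensor decomposition and a Gaussian masking construction, which Section 6 applies to binary observations. Theorem 1.2 is proved in Section 7, and Section 8 lists what remains open.

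## 2 Collective Classification Reversal

In the gene therapy scenario of Bonates and Morais Neto, reversing one observation corresponds to designing a treatment for one patient. A prescription is a standard treatment, chosen before the patient is seen.

Two kinds of classifier are easy to handle under the uniform distribution. For a majority vote over the features, each feature has a preferred value, and fixing $O(\sqrt n)$ features at those values reverses most of a class. For parity, or any classifier that is very sensitive to noise, a small random prescription acts as a fresh coin toss. The difficulty lies between the two. The sign of a random polynomial of moderate degree is hardly affected by a small random prescription, and no feature has an appreciably preferred value.

Two qualifications in Theorem 1.1 are necessary. First, the class cannot be specified. Let each feature equal $+1$ with probability $1/n$, and let $F=+1$ exactly when some feature equals $+1$ (see Filmus et al. 2019, Example 1.3). The positive class has probability about $1-1/e$, and a prescription of size $k$ reverses a part of it of probability at most $k/n$. Second, independence cannot simply be dropped. If $\mu$ is split evenly between the two constant vectors and $F$ is the majority vote, no prescription of size below $n/2$ reverses anything.

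Let us call a probability distribution over prescriptions a *lottery*. We shall prove that some lottery of small prescriptions gives almost all observations almost the same expected outcome.

**Theorem 2.1** *Let $n\ge n_0$, let $\mu$ be a product distribution, and let $f:\{-1,+1\}^n\to[-1,1]$. There is a lottery $\pi$ of prescriptions of size at most $k(n)$ such that the function $\mathbf{x}\mapsto\mathbb E_{\rho\sim\pi}f(\mathbf{x}^\rho)$ has standard deviation at most $1/\ln n$ under $\mu$.*

**Proof of Theorem 1.1** Apply Theorem 2.1 to $F$. Let $g(\mathbf{x})=\mathbb E_\rho F(\mathbf{x}^\rho)$, let $p$ be the mean of $g$, and choose $b\in\{-1,+1\}$ with $bp\le0$. A random prescription puts $\mathbf{x}$ in class $b$ with probability

$$t=\frac{1+b\,g(\mathbf{x})}{2}\le\frac{1+|g(\mathbf{x})-p|}{2}.$$

By convexity, $t^M\le2^{-M}+\max(2t-1,0)$ on $[0,1]$. Hence, $M$ independent prescriptions all put $\mathbf{x}$ in class $b$ with probability at most $2^{-M}+|g(\mathbf{x})-p|$. Integrate over $\mathcal A$ and select prescriptions that do no worse than average. ∎

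To prove Theorem 2.1, it is enough to make the expected outcome nearly uncorrelated with any one given function $\varphi(\mathbf{x})$. Random overwriting removes the high-degree part of $\varphi$. The correlation with the low-degree part is a combination of partial derivatives of the multilinear extension of $f$. The main task is to design a small random displacement under which this combination averages to nearly zero.

## 3 Review of Previous Work

Bonates and Morais Neto (2014) proved that finding a smallest reversal of one observation is $\mathcal{NP}$-hard, and gave a binary optimization model for it. Such reversals are now called counterfactual explanations; see (Parmentier and Vidal 2021) for tree ensembles. Short lists of shared actions have been computed by submodular optimization (Rawal and Lakkaraju 2020) and by column generation (Lodi and Ramírez-Ayerbe 2024). Perturbations that alter the classification of most inputs were found experimentally for neural networks (Moosavi-Dezfooli et al. 2017). These works do not guarantee that small shared changes exist for every classifier.

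General guarantees are known when the changes may depend on the observation. If both classes have constant probability under a product distribution, most observations can be reversed by $O(\sqrt n)$ individually chosen changes; see (Mahloujifar and Mahmoody 2019) for an algorithmic version.

The closest results concern *influential coalitions*. There, the set of features is fixed in advance, but their values are chosen after the other features have been seen. Under the uniform distribution, $O(n/\log n)$ features can force any class of constant probability on most observations (Kahn, Kalai, and Linial 1988), and $\Omega(n/\log^2n)$ may be needed (Ajtai and Linial 1993). For arbitrary independent binary features, $O(n\log\log n/\log n)$ features can force one of the two classes (Filmus et al. 2019). Sublinear coalitions were recently obtained for continuous features as well (Chattopadhyay and Gurumukhani 2026; Friedgut 2026).

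For a monotone classifier a coalition has a single best assignment, so these theorems do yield prescriptions. When all features are very biased, the argument of Filmus et al. also uses only boundedly many assignments. For a general classifier, however, a coalition of size $k$ may use any of its $2^k$ assignments, and the theorems do not assert that any one of them is useful on a constant fraction of the observations.

Our result differs from those above in that: (i) the values, as well as the features, come from a list whose length does not depend on $n$; and (ii) nothing is assumed about the classifier. To our knowledge, no $o(n)$ bound was known under these conditions. Theorem 1.2(i) shows that the $O(n/\log n)$ bound of Kahn, Kalai, and Linial is false for lists of bounded length.

Several ingredients of the proof have precedents. Splitting a polynomial into a part with small flattenings and products of lower-degree factors follows De and Servedio (2014). Controlling Gaussian integration by parts through tensor contractions is standard in the Malliavin–Stein method (Nourdin and Peccati 2012). Our cut rank is a variant of partition rank (Naslund 2020). Truncating many overlapping flattenings at once resembles the simultaneous smoothing problem of quantum information (Drescher and Fawzi 2013), and the expansion in Lemma 4.2 is a Gaussian form of the telescoping device of Colomer and Winter (2024).

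## 4 A Decomposition of Tensors

In this section we split a tensor into a flat part and parts of low rank, keeping both the ranks and the norms of the parts under control. Here and in Section 5, we fix an integer $d\ge20$ and put $K=d^d$, so that

$$K\ge2048\,d^2\,3^d\qquad\text{and}\qquad K\ge d\,3^d\sqrt{d!}.\tag{2}$$

We write $|\cdot|$ for the Euclidean norm of an array, $\|\cdot\|_*$ for the sum of the singular values of a matrix, and $[j]=\{1,\dots,j\}$.

**Definition 4.1 (Family)** *A family of order $j\in[d]$ with $r$ labels is a real array $q=(q_{i_1,\dots,i_j,a})$, with $i_1,\dots,i_j\in[n]$ and $a\in[r]$. Its first $j$ positions are called slots. For $I\subseteq[j]$, let $q[I]$ be the matrix whose rows are indexed by the slots in $I$, and whose columns are indexed by the other slots and the label.*

*A cut is a nonempty subset of $[j-1]$. The family is $\kappa$-flat if $q[I]$ has operator norm at most $\kappa$ for every cut $I$. It has cut rank at most $R$ if it is a sum $\sum_Iq^I$, taken over the cuts, with $\sum_I\operatorname{rank}q^I[I]\le R$.*

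To *insert* a vector in a slot is to contract that slot with the vector. Let $z_1,\dots,z_{j-1}$ be independent standard Gaussian vectors in $\mathbb R^n$. For $0\le l\le j-1$, let $q^{(l)}$ be the family of order $l+1$ obtained by inserting $z_t$ in slot $t$ for all $l<t\le j-1$. For $l\ge1$, define the random $n\times n$ matrix

$$S_l=q^{(l)}[\{l\}]\;q^{(l)}[\{l\}]^{\top}.$$

**Lemma 4.2** *Suppose that, for each cut $I$, the matrix $\Gamma_I=q[I]\,q[I]^\top$ equals $\Gamma'_I+\Gamma''_I$, where $|\Gamma'_I|\le\alpha'$ and $\Gamma''_I$ is positive semidefinite with trace at most $\alpha''$. Then, for $1\le l\le j-1$, we can write $S_l=S'+S''$ with*

$$(\mathbb E|S'|^2)^{1/2}\le3^j\alpha'\qquad\text{and}\qquad\mathbb E\|S''\|_*\le3^j\alpha''.$$

**Proof** The matrix $S_l$ is obtained from $\Gamma_{\{l,\dots,j-1\}}$ by contracting the row and column indices of each slot $t>l$ with $z_tz_t^\top$. Write $z_tz_t^\top=\mathrm{Id}+H_t$. Contracting slot $t$ with $\mathrm{Id}$ turns $\Gamma_I$ into $\Gamma_{I\setminus\{t\}}$. Therefore,

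$$S_l=\sum_{I:\ \min I=l}\Phi_I(\Gamma_I),$$

where the linear map $\Phi_I$ contracts each slot $t\in I\setminus\{l\}$ with $H_t$. Let $S'$ and $S''$ be the corresponding sums for $\Gamma'_I$ and $\Gamma''_I$.

Every matrix $B$ satisfies $\mathbb E\langle B,H_t\rangle^2\le2|B|^2$. Using this one slot at a time gives $\mathbb E|\Phi_I(\Gamma'_I)|^2\le2^{|I|-1}\alpha'^2$. Next, expanding $H_t=z_tz_t^\top-\mathrm{Id}$ expresses $\Phi_I(\Gamma''_I)$ as a signed sum of $2^{|I|-1}$ positive semidefinite matrices, each of expected trace $\operatorname{tr}\Gamma''_I$. Both bounds now follow from the triangle inequality and $\sum_{I:\min I=l}2^{|I|-1}=3^{j-1-l}$. ∎

The summands of a family of small cut rank may be very large and nearly cancel each other. The next lemma shows that such cancellation cannot produce a family that has little low-rank mass across every individual cut.

**Lemma 4.3** *Let $R$ be a positive integer and $|q|=1$. Suppose that, for every cut $I$, a best rank-$R$ approximation of $q[I]$ has norm at most $1/K$. Then $|\langle q,s\rangle|\le|s|/4$ for every family $s$ of the same shape with cut rank at most $R$.*

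**Proof** Write $s=\sum_Is^I$, and let $\mathcal U_I$ be the column space of $s^I[I]$, so that $\sum_I\dim\mathcal U_I\le R$. We modify the Gaussian vectors so that they annihilate $s$.

For $l=j-1,j-2,\dots,1$, in this order, consider all cuts $I$ with $\min I=l$ and all $u\in\mathcal U_I$. Inserting the previously defined vectors $z'_t$, $t\in I\setminus\{l\}$, in $u$ leaves a vector of $\mathbb R^n$. Let $\Pi_l$ be the orthogonal projection onto the span of these vectors, and put

$$z'_l=z_l-\Pi_lz_l.$$

The projection $\Pi_l$ has rank at most $R$ and depends only on $z_{l+1},\dots,z_{j-1}$.

For a family $v$, let $v(z)$ and $v(z')$ denote the results of filling its first $j-1$ slots with the original and the modified vectors. By construction, $s(z')=0$. Given the vectors of larger index, $z'_l$ is a centered Gaussian with covariance at most $\mathrm{Id}$. Integrating over $z_1,z_2,\dots$ in turn thus gives $\mathbb E|v(z')|^2\le|v|^2$, while $\mathbb E|q(z)|^2=1$. Hence, for every real $\alpha$,

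$$|q-\alpha s|\ \ge\ (\mathbb E|q(z')|^2)^{1/2}\ \ge\ 1-(\mathbb E|q(z)-q(z')|^2)^{1/2}.\tag{3}$$

To bound the last term, we use the identity

$$q(z)-q(z')=\sum_{l=1}^{j-1}q(z'_1,\dots,z'_{l-1},\Pi_lz_l,z_{l+1},\dots,z_{j-1}).$$

Integrating over $z_1,\dots,z_l$ in turn shows that the $l$-th summand has mean square at most $\mathbb E\operatorname{tr}(\Pi_lS_l)$.

Let $\Gamma''_I$ be the part of $\Gamma_I$ carried by its $R$ largest eigenvalues. Its trace is at most $K^{-2}$. The other eigenvalues are at most $K^{-2}/R$ each, and their sum is at most $1$. So $\Gamma'_I=\Gamma_I-\Gamma''_I$ has norm at most $1/(K\sqrt R)$. By Lemma 4.2,

$$\mathbb E\operatorname{tr}(\Pi_lS_l)\le\sqrt R\;\mathbb E|S'|+\mathbb E\|S''\|_*\le2\cdot3^d/K.$$

By (2), the term subtracted in (3) is at most $d\sqrt{2\cdot3^d/K}\le1/32$. Minimizing over $\alpha$ gives $\langle q,s\rangle^2\le(1-(31/32)^2)|s|^2\le|s|^2/16$. ∎

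**Lemma 4.4** *Let $|q|\le1$, let $R$ be a positive integer, and let $0<\varepsilon<1$. Then*

$$q=K^2p+\sum_Iq^I+e,$$

*where $p$ is $R^{-1/2}$-flat, $|p|\le1$, $|e|\le\varepsilon$, $\sum_I|q^I|\le2K^2$, and $\operatorname{rank}q^I[I]\le2K^2R/\varepsilon$ for every cut $I$.*

**Proof** Start with $e_0=q$ and all $q^I=0$. As long as $|e_t|>\varepsilon$, perform one of two steps.

Suppose first that, for some cut $I$, a best rank-$R$ approximation of $e_t[I]$ has norm greater than $|e_t|/K$. Add this approximation to $q^I$, and subtract it from $e_t$ to obtain $e_{t+1}$. Then $|e_{t+1}|^2\le(1-K^{-2})|e_t|^2$.

Otherwise, take a copy of $e_t$. While its matrix across some cut has a singular value greater than $|e_t|/\sqrt R$, remove the corresponding rank-one term. Each removal lowers the squared norm by more than $|e_t|^2/R$, so there are fewer than $R$ removals. We obtain $e_t=p_t+s$, where $p_t$ is $(|e_t|/\sqrt R)$-flat, $|p_t|\le|e_t|$, and $s$ has cut rank at most $R$. Since $|s|\le2|e_t|$, Lemma 4.3 applied to $e_t/|e_t|$ gives $\langle e_t,s\rangle\le|e_t|^2/2$. Thus $\langle e_t,p_t\rangle\ge|e_t|^2/2$. Put $e_{t+1}=e_t-p_t/2$, so that $|e_{t+1}|^2\le\frac34|e_t|^2$.

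In both cases, $|e_{t+1}|\le(1-\frac1{2K^2})|e_t|$. It follows that $\sum_t|e_t|\le2K^2$, and that the number of steps is at most $2K^2\ln(1/\varepsilon)+1\le2K^2/\varepsilon$. Let $e$ be the last remainder, and let $p=\sum_tp_t/(2K^2)$, summed over the steps of the second kind. The claimed bounds follow from the triangle inequality and the subadditivity of rank. ∎

## 5 A Gaussian Model for Masking Derivatives

We now construct a random displacement under which given differential operators average to nearly zero. A *test function* is a smooth map $g:\mathbb R^n\to\mathbb R^r$ that is bounded and has bounded derivatives of every order. Its partial derivatives of order $j$ form a family $\nabla^jg$ with $r$ labels.

**Definition 5.1 (Leakage)** *For a random vector $Y\in\mathbb R^n$ and a family $q$ of order $j$, let*

$$N_Y(q)=\sup\big\{\mathbb E\langle q,\nabla^jg(Y)\rangle:\ g\text{ is a test function with }\mathbb E|g(Y)|^2\le1\big\}.$$

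Leakage is homogeneous and subadditive in $q$, and deleting labels cannot increase it. If $Y'$ is independent of $Y$, then $N_{Y+Y'}(q)\le N_Y(q)$, as one sees by using the test function $y\mapsto\mathbb Eg(y+Y')$ and Jensen's inequality.

Let $G$ be a standard Gaussian vector and $h(y)=\mathbb Eg(y+G)$. Parseval's identity for the Hermite expansion of $g(y+\cdot)$ reads

$$\sum_{i\ge0}\frac{|\nabla^ih(y)|^2}{i!}=\mathbb E|g(y+G)|^2.\tag{4}$$

In particular, $N_G(q)\le\sqrt{j!}\,|q|\le K|q|$. The next two lemmas deal with families of low rank and with flat families, respectively.

**Lemma 5.2** *Let $q\ne0$, and let $I$ be a nonempty proper subset of $[j]$. There is a family $u$ of order $|I|$, with $\operatorname{rank}q[I]$ labels and $|u|=1$, such that $N_{Y+G}(q)\le K|q|\,N_Y(u)$ for every $Y$ independent of $G$.*

**Proof** The singular value decomposition gives $q[I]=|q|\,uv$, where $|u|=1$ and $v$ has $\operatorname{rank}q[I]$ orthonormal rows. We regard the columns of $u$ as labels. Suppose that $\mathbb E|g(Y+G)|^2\le1$, and put $g'=v\,\nabla^{j-|I|}h$. Since partial derivatives commute,

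$$\mathbb E\langle q,\nabla^jg(Y+G)\rangle=|q|\;\mathbb E\langle u,\nabla^{|I|}g'(Y)\rangle.$$

By (4), $\mathbb E|g'(Y)|^2\le j!\le K^2$, and the claim follows. ∎

**Lemma 5.3** *Let $q$ be a $\kappa$-flat family of order $j$ with $r$ labels and $|q|\le1$, and let $T>0$. Let $\theta\in\mathbb R^r$ and $z_1,\dots,z_{j-1},G\in\mathbb R^n$ be independent standard Gaussian vectors. Regard $q^{(0)}$ as an $n\times r$ matrix, and put*

$$V=T\,q^{(0)}\theta,\qquad Y=G+z_1+\dots+z_{j-1}+V.$$

*Then $\mathbb E|V|^2\le T^2$ and $N_Y(q)\le\sqrt r/T+KT\kappa$.*

**Proof** The first claim holds because $\mathbb E|V|^2=T^2|q|^2$. Suppose that $\mathbb E|g(Y)|^2\le1$, and put $U=Y-G$. By (4), $\mathbb E|\nabla^ih(U)|^2\le i!$ for all $i$. Define

$$a_l=\mathbb E\langle q^{(l)},\nabla^{l+1}h(U)\rangle,\qquad0\le l\le j-1.$$

The quantity to be bounded is $a_{j-1}$. The Jacobian of $U$ with respect to $\theta$ is $Tq^{(0)}$, so Gaussian integration by parts gives

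$$a_0=\frac1T\,\mathbb E\langle\theta,h(U)\rangle\le\frac{\sqrt r}{T}.$$

Now let $1\le l\le j-1$. Since $V$ is linear in $z_l$, we have $V=B^\top z_l$ for a random matrix $B$ that does not involve $z_l$. The family $q^{(l-1)}$ arises by inserting $z_l$ in $q^{(l)}$, which does not involve $z_l$ either. Integration by parts in $z_l$ yields

$$a_{l-1}=a_l+\mathbb E\langle\tilde q,\nabla^{l+1}h(U)\rangle,\qquad\text{where }\ \tilde q[\{l\}]=B^\top q^{(l)}[\{l\}].$$

We have $|\tilde q|^2=\operatorname{tr}(S_lBB^\top)$. Averaging over $\theta,z_1,\dots,z_{l-1}$ leaves $S_l$ unchanged and turns $BB^\top$ into $T^2S_l$. Hence, $\mathbb E|\tilde q|^2=T^2\,\mathbb E|S_l|^2$.

Flatness implies $|\Gamma_I|\le\kappa$ for every cut, so Lemma 4.2 with $\Gamma''_I=0$ gives $(\mathbb E|S_l|^2)^{1/2}\le3^j\kappa$. By the Cauchy–Schwarz inequality, $|a_l-a_{l-1}|\le\sqrt{j!}\,3^jT\kappa$. Sum over $l$ and use (2). ∎

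**Theorem 5.4** *There is an absolute constant $C_0$ with the following property. Let $d\ge20$ and $0<\eta<1$. For each $j\in[d]$, let $q_j$ be a family of order $j$ with one label and $|q_j|\le1$. Then there is a random vector $Y=Z+W$ such that:*

*(i) $N_Y(q_j)\le\eta$ for every $j$;*

*(ii) $Z$ is a centered Gaussian vector whose coordinates have variance at most $d^2$;*

*(iii) the coordinates of $W$ are polynomials of degree at most $d$ in independent standard Gaussian variables, and*

$$\mathbb E|W|^2\le\exp\Big(e^{C_0\sqrt{\ln d}}\,\big(d+\ln(1/\eta)\big)\Big).\tag{5}$$

The vectors $Z$ and $W$ are in general dependent. It is important that the bound (5) does not involve $n$.

**Proof** Put

$$\gamma=e^{-\sqrt{\ln d}}<\tfrac12,\qquad L=1+\gamma^{-1}\ln d,\qquad\varepsilon=\eta K^{-5L-1}.$$

*The construction.* For each order $j$ we maintain a list of families of norm at most $1$, which initially contains only $q_j$. We process $j=d,d-1,\dots,1$. Each order adds fewer than $2^d$ families to the lists of lower orders, so no list ever has more than $K$ members.

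To process order $j$, concatenate the members of its list along their labels and divide by $K$. This gives a family $Q_j$ with $|Q_j|\le1$. Let $r_j$ be its number of labels, and put

$$T_j=K^2\sqrt{r_j}/\varepsilon,\qquad R_j=\lceil K^{10}r_j/\varepsilon^4\rceil.$$

Lemma 4.4 gives $Q_j=K^2p+\sum_Iq^I+e$. Let $Y_j$ and $V_j$ be the vectors supplied by Lemma 5.3 for $p$ and $T_j$, using fresh Gaussian variables. Then

$$N_{Y_j}(K^2p)\le K^2\sqrt{r_j}/T_j+K^3T_j/\sqrt{R_j}\le2\varepsilon.$$

For each nonzero $q^I$ we select a side $I^*$ as follows.

- If $|I|\le(1-\gamma)j$, let $I^*=I$. The rank of $q^I[I^*]$ is at most $2K^2R_j/\varepsilon\le K^{13}r_j/\varepsilon^5$.
- Otherwise, let $I^*=[j]\setminus I$, so that $1\le|I^*|<\gamma j$. The columns of $q^I[I^*]$ with a given label form a transposed submatrix of $q^I[I]$. The rank of $q^I[I^*]$ is therefore at most $K^{13}r_j^2/\varepsilon^5$.

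In both cases $|I^*|\le(1-\gamma)j$. Apply Lemma 5.2 to $q^I$ and $I^*$, and add the resulting family to the list of order $|I^*|$.

Finally, let $G_1,\dots,G_d$ be further independent standard Gaussian vectors, and put

$$Y^{(j)}=\sum_{i\le j}(Y_i+G_i),\qquad Y=Y^{(d)},\qquad W=\sum_jV_j.$$

The vector $Z=Y-W$ is a sum of $\sum_j(j+1)\le d^2$ independent standard Gaussian vectors. This proves (ii). The coordinates of $V_j$ have degree at most $j$.

*The leakage.* Let $\nu_j=N_{Y^{(j)}}(Q_j)$. Every member $u$ of the list of order $i$ satisfies $N_{Y^{(i)}}(u)\le K\nu_i$. We bound the leakage of $K^2p$ by using $Y_j$, that of $e$ by using $G_j$, and that of $q^I$ by using $Y^{(|I^*|)}+G_j$. This gives

$$\nu_j\le2\varepsilon+K\varepsilon+2K^4\max_{i\le(1-\gamma)j}\nu_i\le K^5\max\Big(\varepsilon,\max_{i\le(1-\gamma)j}\nu_i\Big),$$

where an empty maximum is zero. A sequence in $[d]$ in which each term is at most $1-\gamma$ times its predecessor has at most $L$ terms. Hence $\nu_j\le K^{5L}\varepsilon$, and $N_Y(q_j)\le K\nu_j\le\eta$. This proves (i).

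*The size of $W$.* Put $\Lambda=K^{14}/\varepsilon^5$. For each $i$, consider the member of its list with the most labels. At least one of the following holds:

- $r_i\le\Lambda$;
- $r_i\le\Lambda r_j$ for some $j$ with $i\le(1-\gamma)j$;
- $r_i\le\Lambda r_j^2$ for some $j$ with $i\le\gamma j$.

Following these alternatives upward visits at most $L$ orders, and uses the third alternative at most $\ln d/\ln(1/\gamma)=\sqrt{\ln d}$ times. Therefore,

$$\ln r_i\le2^{\sqrt{\ln d}}\,L\ln\Lambda.$$

Here $L=e^{O(\sqrt{\ln d})}$ and $\ln\Lambda=O(Ld\ln d+\ln(1/\eta))$. The vectors $V_j$ are independent and centered, so

$$\mathbb E|W|^2\le\sum_jT_j^2\le dK^4\varepsilon^{-2}\max_jr_j.$$

For a suitable $C_0$, the last expression is at most the right-hand side of (5). ∎

## 6 Reversing a Class of a Weighted Rule Ensemble

In this section we return to binary observations. Throughout, $n$ is larger than an absolute constant, and

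$$\ell=\ln n,\qquad d=\big\lfloor\ell\,e^{-(C_0+1)\sqrt{\ln\ell}}\big\rfloor,\qquad\delta=\frac{4\ln\ell}{d}.$$

We take $C=C_0+2$ in (1), so that $3\delta n\le k(n)$.

Inner products and norms of functions are those of $L^2(\mu)$. Let $m_i$ and $\sigma_i$ be the mean and standard deviation of $x_i$, and put $\sigma_S=\prod_{i\in S}\sigma_i$. The functions $\chi_S=\sigma_S^{-1}\prod_{i\in S}(x_i-m_i)$ form an orthonormal basis, and we write $\hat\varphi(S)=\langle\varphi,\chi_S\rangle$. Sets $S$ that contain a constant feature are omitted everywhere.

**Proposition 6.1** *Let $\varphi$ have mean zero and $\|\varphi\|\le1$. There is a lottery $\pi$ of prescriptions of size at most $k(n)$ such that*

$$\big|\mathbb E_{\mathbf{x}\sim\mu}\,\mathbb E_{\rho\sim\pi}\ \varphi(\mathbf{x})f(\mathbf{x}^\rho)\big|\le\ell^{-3}$$

*for every $f:\{-1,+1\}^n\to[-1,1]$. The lottery depends only on $\mu$ and on the coefficients $\hat\varphi(S)$ with $|S|\le d$.*

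**Proof** For $j\in[d]$, let $q_j$ have the entry $(1-\delta)^{2j}\sigma_S\hat\varphi(S)$ at the increasing listing of each $j$-element set $S$, and zeros elsewhere. Then $|q_j|\le1$. Apply Theorem 5.4 with $\eta=\ell^{-4d}$ to obtain $Y=Z+W$. The exponent in (5) is at most $5d\,e^{C_0\sqrt{\ln\ell}}\ln\ell\le\ell/10$, so $\mathbb E|W|^2\le n^{1/10}$.

Let $J=\{i:\mathbb EW_i^2>n^{-1/2}\}$, so that $|J|\le n^{3/5}$. Gaussian hypercontractivity states that $\mathbb EP^4\le9^d(\mathbb EP^2)^2$ for a polynomial $P$ of degree at most $d$ (O'Donnell 2014). Since $9^d=n^{o(1)}$,

$$\Pr\big[\,|W_i|>1\text{ for some }i\notin J\,\big]\le9^d\,n^{-1/2}\,n^{1/10}\le n^{-1/3}.$$

Also, $\max_i|Z_i|\le2d\sqrt\ell$ except with probability $2/n$. Put $\lambda=\ell^{-3}$. As $\lambda(1+2d\sqrt\ell)\le\delta/2$, the event

$$\mathcal G=\{\,|\lambda Y_i|\le\delta/2\text{ for all }i\notin J\,\}$$

has probability at least $1-2n^{-1/3}$.

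*The lottery.* Fix a smooth $\psi:\mathbb R\to[-\delta,\delta]$ with bounded derivatives, such that $|\psi'|\le1$ and $\psi(t)=t$ for $|t|\le\delta/2$. Draw $Y$, and put $y=\psi(\lambda Y)$, coordinate by coordinate. Prescribe independent uniform signs for the features in $J$. Treat each other feature $i$ independently:

- with probability $\delta$, prescribe a random sign of mean $y_i/\delta$;
- with probability $\delta(1-\delta)$, prescribe a random sign of mean $m_i$;
- with probability $(1-\delta)^2$, prescribe nothing.

By the Chernoff bound, the size exceeds $3\delta n$ with probability at most $1/n$. In that case we use the empty prescription instead. This changes the expectation of interest by at most $2/n$, so we analyze the unmodified lottery.

*The correlation.* Let $\tilde f$ be the multilinear extension of $f$ with the coordinates in $J$ set to $0$. It is bounded by $1$ on $[-1,1]^n$. Put $c=(1-\delta)m$. Given $\mathbf{x}$ and $y$, the coordinates of $\mathbf{x}^\rho$ are independent, and hence

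$$\mathbb E[f(\mathbf{x}^\rho)\mid\mathbf{x},y]=\tilde f\big(c+y+(1-\delta)^2(\mathbf{x}-m)\big).\tag{6}$$

Define $\beta_S(y)=(1-\delta)^{|S|}\sigma_S\,\partial_S\tilde f(c+y)$, where $\partial_S=\prod_{i\in S}\partial_i$. By Taylor's formula, these are the coefficients of $\mathbf{x}\mapsto\tilde f(y+(1-\delta)\mathbf{x})$ in the basis $\chi_S$. That function is bounded by $1$, so $\sum_S\beta_S(y)^2\le1$. Expanding (6) in the same way gives

$$\mathbb E[\varphi(\mathbf{x})f(\mathbf{x}^\rho)\mid y]=\sum_{S\ne\emptyset}(1-\delta)^{|S|}\hat\varphi(S)\beta_S(y).\tag{7}$$

By the Cauchy–Schwarz inequality, the sets with $|S|>d$ contribute at most $e^{-\delta d}=\ell^{-4}$ in absolute value.

For the other sets, consider the test function $g(v)=\tilde f(c+\psi(\lambda v))$, which satisfies $|g|\le1$. The families $q_j$ are supported on distinct indices, so the chain rule gives

$$\sum_{j=1}^d\lambda^{-j}\langle q_j,\nabla^jg(Y)\rangle=\sum_{1\le|S|\le d}(1-\delta)^{|S|}\hat\varphi(S)\beta_S(y)\prod_{i\in S}\psi'(\lambda Y_i).\tag{8}$$

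By Theorem 5.4(i), the expectation of (8) is at most $d\lambda^{-d}\eta=d\ell^{-d}$ in absolute value.

We have $\beta_S=0$ whenever $S$ meets $J$. On $\mathcal G$, therefore, (8) equals the part of (7) with $|S|\le d$. Both expressions are always at most $1$ in absolute value. Altogether, the correlation is at most

$$\ell^{-4}+d\ell^{-d}+4n^{-1/3}+2/n\le\ell^{-3}$$

in absolute value. ∎

It remains to pass from one function $\varphi$ to the whole variance. We do so by averaging, as in Blackwell's (1956) approachability argument.

**Proof of Theorem 2.1** We define lotteries $\pi_1,\pi_2,\dots$, where $\pi_1$ always returns the empty prescription. Let $g_t$ be the function $\mathbf{x}\mapsto\mathbb E_{\rho\sim\pi_t}f(\mathbf{x}^\rho)$ minus its mean, and put $\bar g_t=(g_1+\dots+g_t)/t$. These functions have mean zero and norm at most $1$.

Let $\pi_{t+1}$ be given by Proposition 6.1 for $\varphi=\bar g_t$. Then $\langle\bar g_t,g_{t+1}\rangle\le\ell^{-3}$, and so

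$$\|(t+1)\bar g_{t+1}\|^2\le\|t\bar g_t\|^2+2t\ell^{-3}+1.$$

By induction, $\|\bar g_t\|^2\le1/t+\ell^{-3}$. For $t=\lceil\ell^3\rceil$ this is at most $\ell^{-2}$. The uniform mixture of $\pi_1,\dots,\pi_t$ is the required lottery. ∎

Theorem 1.1 is now proved. The construction does not need the rules of the ensemble, only its classifications.

**Proposition 6.2** *Assume exact real arithmetic, including singular value decompositions and Gaussian sampling. Given $\mu$ and the ability to evaluate $f$, a sampler for a lottery as in Theorem 2.1 can be built, with probability at least $1-1/n$, in $n^{o(\ln n)}$ operations.*

**Proof** In each round of the preceding proof, estimate the at most $n^d$ coefficients of $\bar g_t$ with $1\le|S|\le d$. To do so, average $f(\mathbf{x}^\rho)\chi_S(\mathbf{x})$ over $n^{d+2}$ samples, with $\rho$ drawn from the current mixture. The expected total squared error is at most $n^{-2}$. By Markov's inequality, with probability at least $1-1/n$ the error has norm at most $\ell^{-3}$ in every round.

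Let $\varphi$ be $\bar g_t$ with these coefficients replaced by their estimates, and apply Proposition 6.1 to $\varphi/2$. This requires only the estimates. We obtain $\langle\bar g_t,g_{t+1}\rangle\le3\ell^{-3}$, so the final variance is at most $4\ell^{-3}\le\ell^{-2}$.

The last estimate in the proof of Theorem 5.4 shows that $K$, $1/\varepsilon$ and all $r_j$ are at most $n$. Each round thus takes polynomially many operations on arrays of size $n^{O(d)}$, and $d=o(\ln n)$. ∎

## 7 Limits of Collective Reversal

We now prove Theorem 1.2. In this section $\mu$ is uniform and $\ell=\ln n$.

**Proof of Theorem 1.2(i)** Put $a=\varepsilon/4$, $c=\varepsilon a^2/18$ and $k=\lfloor cn\ln\ell/\ell\rfloor$. Let $D$ be the least odd integer with $D\ge3\ell/\ln\ell$. For large $n$ we have $D\le k/2$, $2Dk/n\le7c$ and $(k/n)^D\le n^{-2}$. With independent standard Gaussian coefficients $\xi_S$, define

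$$\Delta(\mathbf{x})=\binom nD^{-1/2}\sum_{|S|=D}\xi_S\prod_{i\in S}x_i.$$

Each monomial is a signed sum of $2^D$ rules, so $\Delta$ defines an ensemble. Almost surely it has no ties, and it is balanced because $\Delta(-\mathbf{x})=-\Delta(\mathbf{x})$.

Fix a prescription $\rho$ of size at most $k$, and write $\Delta^\rho(\mathbf{x})=\Delta(\mathbf{x}^\rho)$. The prescription affects at most a fraction $Dk/n$ of the monomials, and so

$$\mathbb E_\xi\|\Delta^\rho-\Delta\|^2\le2Dk/n\le7c.$$

At most $\binom kD$ monomials are mapped by $\rho$ to any one monomial, up to sign. The linear map $\xi\mapsto\Delta^\rho$ therefore has operator norm at most $\big(\binom kD/\binom nD\big)^{1/2}\le(k/n)^{D/2}\le1/n$. The same holds for $\xi\mapsto\Delta$. Thus $\|\Delta^\rho-\Delta\|$ is a $(2/n)$-Lipschitz function of $\xi$.

By Gaussian concentration (Boucheron, Lugosi, and Massart 2013), this function exceeds $\sqrt{7c}+n^{-1/4}$ with probability at most $\exp(-n^{3/2}/8)$. There are at most $3^n$ prescriptions. Hence, with probability $1-o(1)$, all those of size at most $k$ satisfy $\|\Delta^\rho-\Delta\|^2\le9c$.

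Each $\Delta(\mathbf{x})$ is standard Gaussian, so $\mathbb E_\xi\,\mu\{|\Delta|\le a\}\le a$. With probability at least $1/2$ we then have $\mu\{|\Delta|\le a\}\le2a$. Fix $\xi$ with both properties. A reversed observation satisfies $|\Delta|\le a$ or $|\Delta^\rho-\Delta|>a$. Such observations have total probability at most $2a+9c/a^2=\varepsilon$. ∎

**Proof of Theorem 1.2(ii)** Assign independent uniform classes to the $2^n$ observations. Fix a class $b$ and prescriptions $\rho_1,\dots,\rho_M$ of size at most $n/3$, and put

$$X=\mu\{\mathbf{x}:\ F(\mathbf{x})=F(\mathbf{x}^{\rho_1})=\dots=F(\mathbf{x}^{\rho_M})=b\}.$$

Then $\mathbb EX\ge2^{-M-1}$. Changing one value of $F$ changes $X$ by at most $(M+1)2^{-2n/3}$. The bounded differences inequality (Boucheron, Lugosi, and Massart 2013) gives

$$\Pr\big[X<2^{-M-1}-1/n\big]\le\exp\Big(-\frac{2\cdot2^{n/3}}{(M+1)^2n^2}\Big).$$

This tends to zero even after multiplication by $2\cdot3^{nM}$, which bounds the number of choices of $b$ and of the prescriptions. The same inequality with $M=0$ controls the probabilities of the two classes. ∎

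## 8 Conclusions

For independent binary features and a balanced classifier, one of the two classes can always be reversed almost entirely by a bounded list of prescriptions of sublinear size. The worst-case size is $n/(\log n)^{1-o(1)}$, and the worst-case unreversed fraction with $M$ prescriptions is asymptotically $2^{-M}$.

Our upper and lower bounds on the size still differ by a factor $e^{O(\sqrt{\ln\ln n})}$, which comes from the recursion in Theorem 5.4. We do not know whether $O(n\ln\ln n/\ln n)$ features always suffice. The results are asymptotic, and our constants give no useful guarantee for data sets of present-day size.

Two further questions seem natural. One is whether Theorem 2.1 holds, with some sublinear size, for independent real-valued features. The other is whether its lottery can be found in polynomial time.
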